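# Density Multidifferentials: Flow and Open Mapping Theorems, and an Almost-Everywhere Maximum Principle for Sobolev Control Systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The aim of this paper is to prove the Pontryagin Maximum Principle (PMP), with endpoint constraints, for control systems that are only of class $W^{1,1}$ in the state variable. The principle will hold for almost every level of the equality constraints, along every optimal trajectory outside a negligible family of curves.

Sussmann [14] based the passage from the classical PMP [13] to its nonsmooth versions on a concept of differential, the *multidifferential*, and an open mapping theorem for it. This unified classical differentials with the Lipschitz theories of Clarke [5] and Warga [17], and it has since been extended in several directions (cf. [12, 15, 16]). In all these theories the endpoint map must be continuous, or approximable by continuous maps, on a whole conic neighborhood.

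A Sobolev vector field offers nothing of the kind. For example, if $\{q_i\}$ is dense in $\mathbb R^n$, $n\ge2$, then $\sum_i2^{-i}|x-q_i|^{-1/2}$ belongs to $W^{1,1}_{loc}$ and is unbounded on every open set. We will allow such coefficients. We will also make no assumption on the divergence, so even the almost everywhere defined flow of DiPerna and Lions [7] will not be available.

Consider the problem

$$
(P_c)\qquad
\begin{cases}
\text{minimize } g_0(x(0),x(T))\quad\text{subject to}\\
\dot x(t)=f(t,x(t),u(t))\ \text{ a.e.},\qquad u(t)\in U,\\
g_i(x(0),x(T))\le0\ \ (1\le i\le l),\qquad h(x(0),x(T))=c .
\end{cases}
$$

Here $U$ is a metric space, $f:[0,T]\times\mathbb R^n\times U\to\mathbb R^n$ is Borel, the $g_i$ and $h:\mathbb R^{2n}\to\mathbb R^m$ are of class $C^1$, and $m\ge1$. Controls are Borel functions and trajectories are absolutely continuous. A *local minimizer* is a feasible pair $(\gamma,u)$ that is optimal among the feasible pairs whose trajectory is uniformly close to $\gamma$. Our Sobolev hypothesis is:

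**(S)** *$U$ is compact, and each $f(t,\cdot,v)$ belongs to $W^{1,1}_{loc}$, with weak derivative $f_x(t,\cdot,v)$. The maps $f$ and $f_x$ are Borel and continuous in $v$, and $\sup_v(|f|+|f_x|)$ is integrable on bounded subsets of $[0,T]\times\mathbb R^n$.*

Since $f_x$ is determined only almost everywhere, the adjoint equation cannot be meaningful along all curves. Following Fuglede [9], we call a family of continuous curves *negligible* if there is a Borel function $\Theta:[0,T]\times\mathbb R^n\to[0,\infty]$, integrable on bounded sets, such that $\int_0^T\Theta(t,\gamma(t))\,dt=\infty$ for every $\gamma$ in the family.

**Theorem 1.1** *Assume (S). Then there exist a negligible family $\mathcal N$, depending only on $f$, and a Lebesgue null set $\mathcal Z\subset\mathbb R^m$ with the following property. Let $c\notin\mathcal Z$, and let $(\gamma,u)$ be a local minimizer of $(P_c)$ with $\gamma\notin\mathcal N$. Then there are $\lambda\in\mathbb R^{l+1}$, $\nu\in\mathbb R^m$ and an absolutely continuous row vector $p(\cdot)$ such that*

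$$
(\lambda,\nu)\ne0,\qquad \lambda_i\ge0\ \ (i\geq 0),\qquad \lambda_ig_i=0\ \ (i\ge1),\tag{1.1}
$$

$$
(p(0),-p(T))=\sum_{i=0}^l\lambda_i\,Dg_i+\nu\,Dh,\tag{1.2}
$$

*the endpoint functions being evaluated at $(\gamma(0),\gamma(T))$, and for almost every $t$*

$$
-\dot p(t)=p(t)\,f_x(t,\gamma(t),u(t)),\qquad p(t)\,\dot\gamma(t)=\max_{v\in U}\,p(t)\,f(t,\gamma(t),v).\tag{1.3}
$$

A running cost satisfying (S) can be included by adding a state variable.

By Fubini's theorem, a negligible family is null for every probability measure on curves whose time marginals have uniformly bounded densities. For example, take $h(x(0),x(T))=x(0)$, and let $x\mapsto\gamma_x$ be a measurable optimal synthesis such that the maps $x\mapsto\gamma_x(t)$ compress Lebesgue measure by at most a fixed factor. Then $\gamma_x$ satisfies the PMP for almost every initial point $x$.

We will derive Theorem 1.1 from Theorem 4.1.3, whose hypothesis can be checked along a single trajectory. That theorem allows set-valued linearizations. It therefore also applies to the sum of a Sobolev system and a Lipschitz one, with Clarke's Jacobian used for the Lipschitz part.

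The proof has three ingredients.

1. A *flow theorem*. If a Lipschitz vector field is perturbed by a field that is small in $L^1_tBV_x$, then most initial points have solutions, and these depend on the initial point in a bi-Lipschitz way.
2. An *open mapping theorem* for maps that are defined, and Lipschitz, only on most of a cone. It says that the image fills most of a ball.
3. A *substitute for set separation*. Filling most of a ball does not contradict optimality, because the constraint level $c$ may be missed. It does show that the value function is smaller at most nearby levels than at $c$, and this can happen only for a null set of $c$.

Lipschitz estimates for Sobolev flows outside small sets were obtained, under a bound on the divergence, by Ambrosio, Lecumberry and Maniglia [3] for $W^{1,p}$ fields with $p>1$. Crippa and De Lellis [6] made them quantitative and reached gradients in $L\log L$, for flows with bounded compression. Those arguments integrate a maximal function along trajectories, which is not possible for $p=1$. In that case Le Bris and Lions [10] proved differentiability in measure, a strictly weaker property (cf. [4]).

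We integrate along the trajectory first, take the supremum over radii afterwards, and stop the trajectory when this supremum reaches a threshold. Maximal functions over tubes carried by a flow also appear in Yang [19], where the tubes are selected by means of the spatial maximal function. As a by-product we obtain approximate differentiability of the DiPerna–Lions flow for $p=1$ (Corollary 4.4.1).

Our open mapping theorem begins, as does that of [14], with Ważewski's construction [18] of a nonlinear right inverse. We then move this inverse into the skeleton of a grid, by the projection method of Federer and Fleming [8]. The third ingredient is a variant of O'Malley's theorem [11] on strict essential extrema.

We do not assert that minimizers exist, or that they lie outside $\mathcal N$. The examples of §4.5 show that $\mathcal N$ cannot be omitted from Theorem 1.1, and that $\mathcal Z$ cannot be omitted from Theorem 4.1.3. We do not know whether, in Theorem 1.1, one can dispense with $\mathcal Z$ by enlarging $\mathcal N$.

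In §2 we prove the flow theorem. In §3 we define density multidifferentials, and prove the open mapping theorem and the lemma on value functions. In §4 we prove the maximum principle, specialize it to Sobolev systems, and give the examples.

## 2 Flows of Nearly Lipschitz Vector Fields

*Throughout the paper, $B(x,r)$ is a closed Euclidean ball, $|E|$ is the Lebesgue measure of $E$, and $\|\beta\|_{BV(\Omega)}=\int_\Omega|\beta|+|D\beta|(\Omega)$. In this section, $a$ and $\beta$ are Borel maps from $[0,T]\times\mathbb R^N$ to $\mathbb R^N$. We assume that $a(\cdot,0)$ is integrable, that $a(t,\cdot)$ is Lipschitz with constant $k(t)$, and that*

$$
\int_0^Tk(t)\,dt\le K,\qquad \eta:=\int_0^T\|\beta(t,\cdot)\|_{BV(\mathbb R^N)}\,dt<\infty .
$$

*We write*

$$
M=2e^K,\qquad \delta=\frac1{(2+2^N)M^2},\qquad \kappa=\frac{2(5M)^N}{\delta}.
$$

### 2.1 The Flow Theorem

**Theorem 2.1.1** *Let $Q\subset\mathbb R^N$ be compact. Then there exist a Borel set $G\subset Q$ with $|Q\setminus G|\le\kappa\eta$ and, for each $z\in G$, a solution $\xi_z$ on $[0,T]$ of*

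$$
\dot\xi=a(t,\xi)+\beta(t,\xi),\qquad \xi(0)=z,\tag{2.1.1}
$$

*such that, for all $z,z'\in G$ and all $t$,*

$$
M^{-1}|z-z'|\le|\xi_z(t)-\xi_{z'}(t)|\le M|z-z'|.\tag{2.1.2}
$$

*Moreover,*

$$
\int_G\int_0^T|\beta(t,\xi_z(t))|\,dt\,dz\le M^N\eta .\tag{2.1.3}
$$

The lower bound in (2.1.2) implies that

$$
\int_G\psi(\xi_z(t))\,dz\le M^N\int_{\mathbb R^N}\psi\qquad\text{for every Borel }\psi\ge0.\tag{2.1.4}
$$

So (2.1.3) follows from the other assertions. We prove these first for smooth $\beta$, since that case contains the main idea.

### 2.2 Smooth Perturbations

*In this subsection we also assume that $\beta(t,\cdot)$ is smooth and that $\sup_x(|\beta|+|D\beta|)$ is integrable in $t$.*

Then (2.1.1) has a unique solution $\xi_z$ for every $z$. Let $\beta_\rho(t,x)$ and $m_\rho(t,x)$ be the averages of $\beta(t,\cdot)$ and $|D\beta(t,\cdot)|$ over $B(x,\rho)$. Define

$$
S(t,z)=\sup_{\rho>0}\int_0^tm_\rho(s,\xi_z(s))\,ds .
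$$

This function vanishes at $t=0$, and is nondecreasing in $t$ and lower semicontinuous in $z$. It is continuous in $t$, because the $m_\rho$ have a common integrable bound.

Differentiation of the average with respect to its radius gives $|\partial_\rho\beta_\rho|\le m_\rho$. Hence $|\beta-\beta_\rho|\le\int_0^\rho m_\sigma\,d\sigma$, and therefore

$$
\int_0^t|\beta-\beta_\rho|(s,\xi_z(s))\,ds\le\rho\,S(t,z).\tag{2.2.1}
$$

Also, $|D\beta_\rho|\le m_\rho$. If $|x-x'|\le\rho$, then every ball of radius $\rho$ centered on the segment from $x$ to $x'$ lies in $B(x,2\rho)$. So

$$
|\beta_\rho(s,x)-\beta_\rho(s,x')|\le2^N\rho\,m_{2\rho}(s,x)\qquad\text{if }|x-x'|\le\rho.\tag{2.2.2}
$$

**Fact 2.2.1** *If $S(\tau,z)\le\delta$ and $S(\tau,z')\le\delta$, then (2.1.2) holds for $0\le t\le\tau$.*

*Proof.* Let $d=|z-z'|>0$, $\rho=Md$ and $\Delta=\xi_z-\xi_{z'}$. Let $t^*\le\tau$ be the largest time such that $|\Delta|\le\rho$ on $[0,t^*]$. Applying (2.2.1) to both curves, and then (2.2.2), we get

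$$
\int_0^{t^*}|\beta(s,\xi_z)-\beta(s,\xi_{z'})|\,ds\le(2+2^N)\rho\delta=\frac dM .
$$

By Gronwall's inequality, $|\Delta|\le e^K(d+d/M)\le\frac34\rho$ on $[0,t^*]$. Thus $t^*=\tau$, and the upper bound holds. Gronwall's inequality backward in time gives $d\le e^K(|\Delta(t)|+d/M)$, which is the lower bound. □

**Fact 2.2.2** *The open set $E=\{z:S(T,z)>\delta\}$ has measure at most $\kappa\eta$.*

*Proof.* For $z\in E$, choose a time $\tau_z$ with $S(\tau_z,z)=\delta$. Then choose $\rho_z>0$ such that $\int_0^{\tau_z}m_{\rho_z}(s,\xi_z(s))\,ds\ge\delta/2$. In terms of the tube

$$
\mathcal T_z=\{(t,x):0\le t\le\tau_z,\ |x-\xi_z(t)|\le\rho_z\},
$$

this says that

$$
\iint_{\mathcal T_z}|D\beta|\ge\frac\delta2\,|B(0,\rho_z)|.\tag{2.2.3}
$$

In particular, the radii $\rho_z$ are bounded. Vitali's covering lemma gives countably many points $z_i\in E$ such that the balls $B(z_i,M\rho_{z_i})$ are disjoint and the balls $B(z_i,5M\rho_{z_i})$ cover $E$.

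The tubes $\mathcal T_{z_i}$ are disjoint as well. Indeed, if $i\ne j$ and $t\le\min(\tau_{z_i},\tau_{z_j})$, then Fact 2.2.1 applies at time $t$, and

$$
|\xi_{z_i}(t)-\xi_{z_j}(t)|\ge M^{-1}|z_i-z_j|>\rho_{z_i}+\rho_{z_j}.
$$

Summing (2.2.3) over $i$, we obtain $\sum_i|B(0,\rho_{z_i})|\le2\eta/\delta$. Hence $|E|\le\kappa\eta$. □

The two facts prove the theorem for smooth $\beta$, with the compact set $G=Q\setminus E$. By (2.2.1), the curves $\xi=\xi_z$, $z\in G$, also satisfy

$$
\Big|\xi(t)-\xi(s)-\int_s^t(a+\beta_\rho)(\tau,\xi(\tau))\,d\tau\Big|\le\delta\rho\qquad\text{for all }s\le t,\ \rho>0.\tag{2.2.4}
$$

### 2.3 Passage to the Limit

*Proof of Theorem 2.1.1.* Let $\beta^i$ be mollifications of $\beta$ in $x$, with radii tending to $0$. They satisfy the assumptions of §2.2, and their $BV$ norms do not exceed those of $\beta$. Let $G_i\subset Q$ be the corresponding compact sets, and let $\Gamma_i\subset C([0,T];\mathbb R^N)$ be the compact sets of solutions starting in $G_i$. If some $G_i$ is empty, then $|Q|\le\kappa\eta$ and we can take $G=\emptyset$. So assume that none is empty.

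The ball averages $\beta^i_\rho(t,\cdot)$ and $\beta_\rho(t,\cdot)$ are bounded and Lipschitz, with constant $\|\beta(t,\cdot)\|_{BV}/|B(0,\rho)|$. Consequently, for each fixed $\rho$,

$$
\int_0^T\sup_x|\beta^i_\rho-\beta_\rho|\,dt\to0 .\tag{2.3.1}
$$

Inequality (2.2.4) for $\beta^i$, with $\rho=1$, and Gronwall's inequality show that the curves in $\bigcup_i\Gamma_i$ are uniformly bounded. The same inequality with $\rho$ small shows that they are equicontinuous. So a subsequence of $\{\Gamma_i\}$ converges, in the Hausdorff metric, to a compact set $\Gamma$ of curves.

Let $G'=\{\xi(0):\xi\in\Gamma\}$. Every neighborhood of $G'$ eventually contains $G_i$, so $|Q\setminus G'|\le\kappa\eta$. The inequalities (2.1.2) pass to the limit. Hence $\Gamma$ contains exactly one curve $\xi_z$ for each $z\in G'$, and (2.1.4) holds on $G'$. By (2.3.1), these curves satisfy (2.2.4) for the field $\beta$ itself.

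Finally, (2.1.4) gives

$$
\int_{G'}\int_0^T|\beta_\rho-\beta|(t,\xi_z(t))\,dt\,dz\le M^N\int_0^T\|\beta_\rho-\beta\|_{L^1}\,dt\le M^N\rho\,\eta .
$$

Along the sequence $\rho=2^{-i}$, the inner integral on the left therefore tends to $0$ for all $z$ in a Borel set $G\subset G'$ of full measure. For these $z$, letting $\rho\to0$ in (2.2.4) yields (2.1.1). □

## 3 Density Multidifferentials

*From now on we fix a sequence of positive numbers $r_j\to0$, called the scales. In this section $X=\mathbb R^N$, $Y=\mathbb R^d$, and $C\subset X$ is a closed convex cone with nonempty interior.*

### 3.1 The Definition

**Definition 3.1.1** Let $F:X\to2^Y$ be a set-valued map, and let $\mathbf D\subset L(X,Y)$ be nonempty and compact. We call $\mathbf D$ a *density multidifferential of $F$ at $(0,0)$ along $C$* if there are $\rho,L>0$ with the following property. Put $Q=C\cap B(0,\rho)$. For every $\varepsilon>0$ and all sufficiently large $j$, there exist a compact set $G\subset Q$, a map $\varphi:G\to Y$, and a $Y$-valued map $H$ of class $C^1$ near $Q$, such that

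- **(DM.1)** $|Q\setminus G|\le\varepsilon$;
- **(DM.2)** $\varphi$ is $L$-Lipschitz, and $r_j\varphi(x)\in F(r_jx)$ for $x\in G$;
- **(DM.3)** $H(0)=0$, and $\operatorname{dist}(DH(x),\mathbf D)\le\varepsilon$ for $x\in Q$;
- **(DM.4)** $|\varphi-H|\le\varepsilon$ on $G$. □

**Remark 3.1.2** The smooth model $H$ plays the same role as in [14, Definition 4.1.1], and $\mathbf D$ need not be convex. The regular selection required there on all of $Q$ is replaced by a Lipschitz selection on most of $Q$. There is no general chain rule, since an inner map may take all its values where the outer one is undefined. For this reason, in §4 we will treat the reference flow and the needle variations as a single flow. □

### 3.2 The Open Mapping Theorem

**Theorem 3.2.1** *Let $\mathbf D$ be a density multidifferential of $F$ at $(0,0)$ along $C$, and assume that $DC=Y$ for every $D\in\mathbf D$. Then there exist $\theta>0$ and compact sets $K_j\subset F(C\cap B(0,\rho r_j))$ such that*

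$$
|B(0,\theta r_j)\setminus K_j|=o(r_j^d).
$$

*Proof.* We first choose right inverses for the linear maps. Since $\operatorname{Int}C+C\subset\operatorname{Int}C$, for each $D\in\mathbf D$ and $y\in Y$ there is an $x\in\operatorname{Int}C$ with $Dx=y$. For $(D',y')$ near $(D,y)$, the point

$$
x+D'^*(D'D'^*)^{-1}(y'-D'x)
$$

lies in $\operatorname{Int}C$ and is mapped to $y'$ by $D'$. We combine these local solutions by a partition of unity, for $y$ in the unit ball, and then rescale. This gives a compact neighborhood $\mathbf D'$ of $\mathbf D$, a number $\theta>0$, a compact convex set $P\subset\operatorname{Int}Q$, and a continuous map

$$
\sigma:\mathbf D'\times B(0,2\theta)\to P,\qquad D\sigma(D,y)=y .
$$

Fix $\mu>0$ such that $\mu\sqrt N<\operatorname{dist}(P,\partial Q)$ and $L\mu\sqrt N\le\theta/2$. These choices do not depend on $\varepsilon$ or $j$.

Now take $\varepsilon$ small and $j$ large, and let $G,\varphi,H$ be as in Definition 3.1.1. Extend $\varphi$ to an $L$-Lipschitz map on $X$ by Kirszbraun's theorem. By (DM.1), each point of $P$ is within $O(\varepsilon^{1/N})$ of $G$. So for small $\varepsilon$ we have $DH(Q)\subset\mathbf D'$ and

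$$
|\varphi-H|\le\theta/4\quad\text{on }P.\tag{3.2.1}
$$

Next we apply Ważewski's method, in polygonal form. For $y\in B(0,2\theta)$ and a positive integer $q$, put

$$
x_0=0,\qquad x_{i+1}=x_i+\tfrac1q\,\sigma(DH(x_i),y)\qquad(0\le i<q).
$$

Then $x_i\in\frac iqP\subset Q$, and $x_q\in P$ depends continuously on $y$. Since $DH$ is uniformly continuous on $Q$, we have $H(x_q)\to y$ uniformly as $q\to\infty$. Fix a large $q$ and approximate $y\mapsto x_q$ by a Lipschitz map into the convex set $P$. We get a Lipschitz map $s:B(0,2\theta)\to P$ such that

$$
|H(s(y))-y|\le\theta/4.\tag{3.2.2}
$$

The image of $s$ might miss $G$ entirely, so we move it. For $x\in[0,\mu]^N$, let $\Sigma_x$ be the $d$-skeleton of the cubical grid with vertices $x+\mu\mathbb Z^N$. (Note that $d\le N$.) By Fubini's theorem, the average over $x$ of $\mathcal H^d(\Sigma_x\cap(Q\setminus G))$ is $\binom Nd\mu^{d-N}|Q\setminus G|$. Hence one of these skeletons, $\Sigma$, satisfies

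$$
\mathcal H^d(\Sigma\cap(Q\setminus G))\le\tbinom Nd\mu^{d-N}\varepsilon.\tag{3.2.3}
$$

A Lipschitz image of a $d$-ball cannot fill an open cell of dimension greater than $d$. So, successively for $i=N,\dots,d+1$, we can project the image radially onto the boundary of each $i$-cell, from an interior point that it misses. Each step produces a Lipschitz map and keeps every point in its closed grid cube. The result is a continuous map

$$
s':B(0,2\theta)\to\Sigma\cap Q,\qquad |s'-s|\le\mu\sqrt N .
$$

By (3.2.1) and (3.2.2), $|\varphi(s'(y))-y|\le\theta$. If $|y_0|\le\theta$, the map $y\mapsto y_0+y-\varphi(s'(y))$ therefore sends $B(0,2\theta)$ into itself. By Brouwer's theorem it has a fixed point, and so $y_0\in\varphi(\Sigma\cap Q)$. Thus

$$
B(0,\theta)\setminus\varphi(G)\subset\varphi\big(\Sigma\cap(Q\setminus G)\big).
$$

By (3.2.3), the set on the right has measure at most $L^d\binom Nd\mu^{d-N}\varepsilon$. It remains to put $K_j=r_j\varphi(G)$, letting $\varepsilon$ tend to $0$ sufficiently slowly with $j$. □

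### 3.3 Approximate Maxima

We need the next lemma for value functions, whose measurability we prefer not to assume.

**Lemma 3.3.1** *Let $V:\mathbb R^m\to[-\infty,\infty]$ be an arbitrary function. Let $\mathcal Z(V)$ be the set of those $c$ for which there are $\theta>0$ and measurable sets $A_j\subset B(c,\theta r_j)$ such that*

$$
\frac{|A_j|}{|B(c,\theta r_j)|}\to1,\qquad \sup_{A_j}V<V(c)\quad\text{for large }j.
$$

*Then $\mathcal Z(V)$ is a Lebesgue null set.*

*Proof.* For each rational $q$, choose a Borel set $W_q\subset\{V<q\}$ that contains, up to a null set, every measurable subset of $\{V<q\}$. Put $W(c)=\inf\{q:c\in W_q\}$. Then $W$ is Borel and $W\ge V$. If $A$ is measurable and $\sup_AV<q<V(c)$, then $W\le q<W(c)$ almost everywhere on $A$.

For rational $\theta>0$, let $E_\theta$ be the Borel set of those $c$ for which the proportion of $B(c,\theta r_j)$ occupied by $\{W<W(c)\}$ tends to $1$. This property persists when $\theta$ is decreased, so $\mathcal Z(V)\subset\bigcup_\theta E_\theta$.

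Suppose that some $E_\theta$ contains a compact set $Z$ of positive measure, and consider

$$
R_j=\{(c,c')\in Z\times Z:\ |c-c'|\le\theta r_j,\ W(c')<W(c)\}.
$$

By the Lebesgue density theorem and dominated convergence, $|R_j|/(|Z|\,|B(0,\theta r_j)|)\to1$. But $R_j$ is disjoint from its image under the exchange of $c$ and $c'$, so this ratio is at most $1/2$. This contradiction shows that every $E_\theta$ is null. □

## 4 The Maximum Principle

*Throughout this section we consider the problems $(P_c)$ of §1. Hypothesis (S) is not assumed until §4.4. We use $\mathbb B$ to denote the open unit ball of $\mathbb R^n$.*

### 4.1 Linearizations

Let $(\gamma,u)$ be a trajectory-control pair. We take $f(t,\gamma(t),u(t))$ as the representative of $\dot\gamma(t)$, and write

$$
b_j(t,y)=\frac{f(t,\gamma(t)+r_jy,u(t))-\dot\gamma(t)}{r_j},\qquad w_v(t)=f(t,\gamma(t),v)-\dot\gamma(t).
$$

**Definition 4.1.1** Let $\Lambda$ be a measurable, integrably bounded set-valued map on $[0,T]$, whose values are nonempty compact convex sets of $n\times n$ matrices. We call $\Lambda$ a *linearization along $(\gamma,u)$* if there are Borel decompositions $b_j=a_j+\beta_j$ on $[0,T]\times\mathbb B$ such that $a_j(t,\cdot)$ is Lipschitz, $a_j(t,0)=0$, and

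$$
\int_0^T\Big(\operatorname*{ess\,sup}_{y\in\mathbb B}\operatorname{dist}\big(Da_j(t,y),\Lambda(t)\big)+\|\beta_j(t,\cdot)\|_{BV(\mathbb B)}\Big)\,dt\to0 .\tag{4.1.1}
$$

A control value $v\in U$ is *admissible along $(\gamma,u)$* if, for almost every $t\in\,]0,T[$,

$$
\frac1{r_j}\int_t^{t+r_j}\big\|f(s,\gamma(s)+r_j\,\cdot\,,v)-\dot\gamma(s)-w_v(t)\big\|_{BV(\mathbb B)}\,ds\to0.\tag{4.1.2}
$$

□

**Remark 4.1.2** Suppose that $f(t,\cdot,u(t))$ is Lipschitz near $\gamma$, with an integrable constant. Then its Clarke Jacobian at $\gamma(t)$ is a linearization, with $\beta_j=0$. This follows from upper semicontinuity and dominated convergence. If $f(t,\cdot,v)$ has such a Lipschitz bound and $w_v$ is integrable, then (4.1.2) holds at the Lebesgue points of $w_v$. For Sobolev systems we will instead take $a_j$ linear. For the sum of a Lipschitz system and a Sobolev one, the two decompositions can be added. □

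**Theorem 4.1.3** *There is a Lebesgue null set $\mathcal Z\subset\mathbb R^m$, depending only on $f$, the $g_i$, $h$ and the scales, with the following property. Let $c\notin\mathcal Z$, let $(\gamma,u)$ be a local minimizer of $(P_c)$, and let $\Lambda$ be a linearization along $(\gamma,u)$. Then there exist $\lambda,\nu,p$ satisfying (1.1) and (1.2), and a measurable selection $A$ of $\Lambda$, such that $-\dot p=pA$ and, for every admissible $v$,*

$$
p(t)\,f(t,\gamma(t),v)\le p(t)\,\dot\gamma(t)\qquad\text{for a.e. }t.
$$

### 4.2 Needle Variations

Fix a pair $(\gamma,u)$ with a linearization $\Lambda$. Let $\mathcal A$ be the set of measurable selections of $\Lambda$. For an integrable matrix function $A$, let $\Phi_A(t,s)$ be the transition matrix of $\dot y=Ay$. The set $\mathcal A$ is weakly compact in $L^1$, and weak convergence in $\mathcal A$ implies uniform convergence of the $\Phi_A$. So $\{\Phi_A:A\in\mathcal A\}$ is compact in the uniform topology.

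Let $0<t_1<\dots<t_k<T$ and $v_1,\dots,v_k\in U$ be such that (4.1.2) holds for each $(t_i,v_i)$. We allow $k=0$. Put $w_i=w_{v_i}(t_i)$. For small $\alpha\in\mathbb R^k_+$, let $u^\alpha$ be the control equal to $v_i$ on $[t_i,t_i+\alpha_i]$ and to $u$ elsewhere. Define

$$
L_A(z,\alpha)=\Phi_A(T,0)z+\sum_{i=1}^k\alpha_i\,\Phi_A(T,t_i)w_i,\qquad \mathbf L=\{L_A:A\in\mathcal A\}.
$$

**Lemma 4.2.1** *There are $\rho,M'>0$ for which the following holds, with $Q_0=(\mathbb R^n\times\mathbb R^k_+)\cap B(0,\rho)$. For large $j$ there exist a compact set $G_j\subset Q_0$, curves $y_{z,\alpha}:[0,T]\to\mathbb B$ for $(z,\alpha)\in G_j$, and a map $Y_j$ of class $C^1$ near $Q_0$, such that*

1. *$|Q_0\setminus G_j|\to0$;*
2. *$y_{z,\alpha}(0)=z$, and $\gamma+r_jy_{z,\alpha}$ is a trajectory for the control $u^{r_j\alpha}$;*
3. *for each $t$, the map $(z,\alpha)\mapsto(y_{z,\alpha}(t),\alpha)$ is bi-Lipschitz on $G_j$, with constant $M'$;*
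4. *$Y_j(0)=0$, and*

$$
\sup_{Q_0}\operatorname{dist}(DY_j,\mathbf L)\to0,\qquad \sup_{G_j}|y_{z,\alpha}(T)-Y_j(z,\alpha)|\to0 .
$$

*Proof.* Write $r=r_j$ and $I_i=[t_i,t_i+r]$. For large $j$, these intervals are disjoint and contained in $]0,T[$. Let $k_j(t)$ be the Lipschitz constant of $a_j(t,\cdot)$. By (4.1.1), the integrals $\int_0^Tk_j$ are bounded for large $j$, and $\int_{I_i}k_j\to0$.

For $\alpha\in[0,1]^k$, a curve $\gamma+ry$ is a trajectory for $u^{r\alpha}$ exactly when

$$
\dot y=b_j(t,y)+\sum_i\chi_i(t,\alpha)\Big(\frac{w_i}r+e_i(t,y)\Big).\tag{4.2.1}
$$

Here $\chi_i$ is the indicator of $\{t_i\le t\le t_i+r\alpha_i\}$, and

$$
e_i(t,y)=\frac{f(t,\gamma(t)+ry,v_i)-\dot\gamma(t)-w_i}{r}-b_j(t,y).
$$

Using (4.1.2) for the first term, and (4.1.1) and $\int_{I_i}k_j\to0$ for the second, we get

$$
\int_{I_i}\|e_i(t,\cdot)\|_{BV(\mathbb B)}\,dt\to0.\tag{4.2.2}
$$

We remove the large terms $w_i/r$ by the substitution

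$$
y=\zeta+J(t,\alpha),\qquad J(t,\alpha)=\sum_i\min\Big(\alpha_i,\frac{(t-t_i)^+}{r}\Big)\,w_i ,
$$

and regard $\alpha$ as an additional state variable. The function $J(t,\cdot)$ is defined on all of $\mathbb R^k$, vanishes at $0$, and is Lipschitz uniformly in $t$ and $j$. Equation (4.2.1) becomes

$$
\dot\zeta=a_j(t,\zeta+J)+\Big[\beta_j(t,\zeta+J)+\sum_i\chi_i(t,\alpha)\,e_i(t,\zeta+J)\Big],\qquad\dot\alpha=0.\tag{4.2.3}
$$

Fix $\rho_1\in\,]0,1/2[$ such that $|\zeta+J|\le1/2$ whenever $|(\zeta,\alpha)|\le2\rho_1$. We make two changes in (4.2.3), neither of which affects it on $B(0,\rho_1)$. First, we replace the argument of $a_j$ by its nearest point in $B(0,1/2)$. Second, we multiply the bracket by a fixed smooth cutoff supported in $B(0,2\rho_1)$. The resulting field on $\mathbb R^{n+k}$ has the form $a+\beta$ of §2, with $K$ independent of $j$.

We claim that the corresponding number $\eta=\eta_j$ tends to $0$. The function $(y,\alpha)\mapsto\chi_i(t,\alpha)e_i(t,y)$ on $\mathbb B\times\,]-1,1[^k$ vanishes unless $t\in I_i$. For $t\in I_i$, it is the product of $e_i(t,y)$ and a step function of $\alpha_i$. So its $BV$ norm is at most a constant times $\|e_i(t,\cdot)\|_{BV(\mathbb B)}$. The changes of variables $(\zeta,\alpha)\mapsto(\zeta+J,\alpha)$ are uniformly bi-Lipschitz, and hence change $BV$ norms by bounded factors (cf. [2, Theorem 3.16]). The cutoff increases them by at most a bounded factor. The claim now follows from (4.1.1) and (4.2.2).

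Apply Theorem 2.1.1 on $Q_0$. By (2.1.3) and Chebyshev's inequality, there are compact sets $G_j\subset Q_0$ satisfying (1), such that the solutions starting in $G_j$ obey (2.1.2) and

$$
\int_0^T|\beta(t,\zeta(t),\alpha)|\,dt\le\sqrt{\eta_j}.\tag{4.2.4}
$$

By Gronwall's inequality, these solutions are bounded by a fixed multiple of $\rho+\sqrt{\eta_j}$. So if $\rho$ is small and $j$ is large, they remain in $B(0,\rho_1)$ and solve (4.2.3) itself. The curves $y_{z,\alpha}=\zeta+J$ then satisfy (2) and (3).

To construct $Y_j$, mollify $a_j$ in $y$ with radius $1/j$ and subtract the value at $y=0$. The resulting field $\hat a_j$ on $B(0,1/2)$ satisfies $|\hat a_j-a_j|\le2k_j/j$. Since $\Lambda(t)$ is convex, (4.1.1) gives

$$
\int_0^T\sup_{|y|\le1/2}\operatorname{dist}\big(D\hat a_j(t,y),\Lambda(t)\big)\,dt\to0.\tag{4.2.5}
$$

Let $\hat y$ start at $z$, follow $\hat a_j$, and jump by $\alpha_iw_i$ at each time $t_i$. If $\rho$ is small, then $|\hat y|<1/2$ for all $(z,\alpha)$ near $Q_0$. Put $Y_j(z,\alpha)=\hat y(T)$.

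Then $Y_j$ is of class $C^1$, $Y_j(0)=0$, and $DY_j(z,\alpha)=L_{\hat A}$, where $\hat A(t)=D\hat a_j(t,\hat y(t))$. Let $A(t)$ be the point of $\Lambda(t)$ nearest to $\hat A(t)$. By (4.2.5), $\|\hat A-A\|_{L^1}\to0$ uniformly in $(z,\alpha)$. This gives the first limit in (4).

Finally, let $\hat J(t,\alpha)=\sum_{t_i\le t}\alpha_iw_i$. This function is bounded on $Q_0$ and agrees with $J$ outside the intervals $I_i$. Compare $\zeta$ with $\hat y-\hat J$ by Gronwall's inequality, using (4.2.4). We obtain

$$
|y_{z,\alpha}(T)-Y_j(z,\alpha)|\le\mathrm{const}\cdot\Big(\sqrt{\eta_j}+\frac1j+\sum_i\int_{I_i}k_j\Big)\quad\text{on }G_j,
$$

which gives the second limit. □

### 4.3 Proof of Theorem 4.1.3

Let $\mathcal O$ be a countable base of open sets for $C([0,T];\mathbb R^n)$. For $O\in\mathcal O$, let $V_O(c)$ be the infimum of $(P_c)$ over the feasible pairs whose trajectory lies in $O$. By Lemma 3.3.1, the set

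$$
\mathcal Z=\bigcup_{O\in\mathcal O}\mathcal Z(V_O)
$$

is null. We take a local minimizer $(\gamma,u)$ of $(P_c)$, with a linearization $\Lambda$ for which the conclusion fails, and show that $c\in\mathcal Z$.

Choose $O\in\mathcal O$ containing $\gamma$, so small that $\gamma$ is optimal in $O$ and the inequality constraints inactive at $\gamma$ hold throughout $O$. We give those constraints the multiplier $0$ and omit them from the notation. Thus $g_1,\dots,g_l$ now vanish at the endpoints of $\gamma$.

Let $\mathcal M$ be the set of triples $(\lambda,\nu,p)$ such that $\lambda\ge0$, $|(\lambda,\nu)|=1$, (1.2) holds, and $-\dot p=pA$ for some $A\in\mathcal A$. This set is compact, with the uniform topology for $p$. It may be empty.

For each admissible $v$, let $T_v$ be the set of times in $]0,T[$ at which (4.1.2) holds and $w_v$ is approximately continuous. It has full measure. By assumption, each member of $\mathcal M$ satisfies $p(t)w_v(t)>0$ for some admissible $v$ and some $t\in T_v$. By compactness, there are finitely many pairs $(t_i,v_i)$, with $t_i\in T_{v_i}$, such that

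$$
\text{every }(\lambda,\nu,p)\in\mathcal M\text{ satisfies }p(t_i)w_i>0\text{ for some }i,\tag{4.3.1}
$$

where $w_i=w_{v_i}(t_i)$. Again by compactness, (4.3.1) survives small changes of the $t_i$ and $w_i$. By approximate continuity, we may therefore assume that the $t_i$ are distinct. We use these pairs in §4.2.

Put $C=\mathbb R^n\times\mathbb R^k_+\times\mathbb R^{l+1}_+$ and $Y=\mathbb R^{l+1}\times\mathbb R^m$. Let $\Psi:\mathbb R^{2n}\to Y$ be the map $(g_0,\dots,g_l,h)$ minus its value at $(\gamma(0),\gamma(T))$, and let $\Psi'$ be its differential at that point. For $(z,\alpha,s)\in C$ with $\alpha$ small, let $F(z,\alpha,s)$ be the set of all points

$$
\Psi(x(0),x(T))+(s,0),
$$

where $x\in O$ is a trajectory for $u^\alpha$ with $x(0)=\gamma(0)+z$. Let $F$ be empty elsewhere. Define

$$
D_A(z,\alpha,s)=\Psi'\big(z,L_A(z,\alpha)\big)+(s,0),\qquad\mathbf D=\{D_A:A\in\mathcal A\}.
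$$

Then $\mathbf D$ is a density multidifferential of $F$ at $(0,0)$ along $C$. Indeed, by Lemma 4.2.1 and the $C^1$ regularity of $\Psi$, conditions (DM.1–4) hold for large $j$ with $G=Q\cap(G_j\times\mathbb R^{l+1})$ and

$$
\begin{aligned}
\varphi(z,\alpha,s)&=r_j^{-1}\Psi\big(\gamma(0)+r_jz,\ \gamma(T)+r_jy_{z,\alpha}(T)\big)+(s,0),\\
H(z,\alpha,s)&=\Psi'\big(z,Y_j(z,\alpha)\big)+(s,0).
\end{aligned}
$$

The trajectories used here are within $r_j$ of $\gamma$, so they lie in $O$.

We claim that $D_AC=Y$ for every $A\in\mathcal A$. Otherwise some unit covector $(\lambda,\nu)$ is nonnegative on the convex cone $D_AC$. Write $(\lambda,\nu)\Psi'=(\pi_0,\pi_T)$, and put $p(t)=-\pi_T\Phi_A(T,t)$. Then

$$
(\pi_0-p(0))z-\sum_i\alpha_i\,p(t_i)w_i+\lambda\cdot s\ge0\qquad\text{for all }(z,\alpha,s)\in C.
$$

Hence $p(0)=\pi_0$, $\lambda\ge0$, and $p(t_i)w_i\le0$ for all $i$. This contradicts (4.3.1), and proves the claim.

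Let $\theta$ and $K_j$ be given by Theorem 3.2.1. Choose $\theta'>0$ so small that

$$
R_j=[-2\theta'r_j,-\theta'r_j]^{l+1}\times B(0,\theta'r_j)\subset B(0,\theta r_j).
$$

Let $A_j$ be the translate by $c$ of the projection of $K_j\cap R_j$ to $\mathbb R^m$. This set is compact, and $|A_j|/|B(c,\theta'r_j)|\to1$ by Fubini's theorem.

For each $c'\in A_j$ there is a trajectory in $O$ whose endpoints satisfy

$$
h=c',\qquad g_i\le-\theta'r_j\ \ (1\le i\le l),\qquad g_0\le V_O(c)-\theta'r_j .
$$

Therefore $\sup_{A_j}V_O<V_O(c)$. So $c\in\mathcal Z(V_O)$, as required. □

**Remark 4.3.1** By part (3) of Lemma 4.2.1 and Fubini's theorem, almost all the comparison trajectories lie outside any prescribed negligible family. So Theorem 4.1.3, and with it Theorem 1.1, remains true if a fixed negligible family is excluded from the competition in $(P_c)$. □

### 4.4 Sobolev Systems

*Proof of Theorem 1.1.* Let $\|\cdot\|_U$ denote the supremum norm over $v\in U$, and put

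$$
\omega_r(t,x)=\int_{\mathbb B}\left(\Big\|\frac{f(t,x+ry,\cdot)-f(t,x,\cdot)}r-f_x(t,x,\cdot)\,y\Big\|_U+\big\|f_x(t,x+ry,\cdot)-f_x(t,x,\cdot)\big\|_U\right)dy .
$$

For fixed $t$, $r$ and $y$, the difference quotient in this formula equals $\int_0^1f_x(t,x+sry,\cdot)\,y\,ds$ for almost every $x$, simultaneously for all $v$ in a countable dense subset of $U$.

By (S), $f_x$ is a locally integrable function of $(t,x)$ with values in the separable Banach space of continuous matrix functions on $U$. Translations are continuous in $L^1_{loc}$ for such functions. Hence $\omega_r\to0$ in $L^1$ on bounded sets as $r\to0$.

Choose the scales $r_j\to0$ so that $\int_0^T\int_{B(0,j)}\omega_{r_j}\le2^{-j}$, and put

$$
\Theta=\|f\|_U+\|f_x\|_U+\sum_j\omega_{r_j}.
$$

Then $\Theta$ is Borel and integrable on bounded sets. Let $\mathcal N$ be the family of curves along which it is not integrable.

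Let $(\gamma,u)$ be a trajectory-control pair with $\gamma\notin\mathcal N$. Put $A(t)=f_x(t,\gamma(t),u(t))$ and $a_j(t,y)=A(t)y$. Then $A$ is integrable, and

$$
\int_0^T\|b_j-a_j\|_{BV(\mathbb B)}\,dt\le\int_0^T\omega_{r_j}(t,\gamma(t))\,dt\to0,
$$

because the integrals on the right have a finite sum. So $\Lambda(t)=\{A(t)\}$ is a linearization.

For each $v\in U$, the function $w_v$ is integrable. The expression in (4.1.2) is at most a constant times

$$
\frac1{r_j}\int_t^{t+r_j}|w_v(s)-w_v(t)|\,ds+\int_t^{t+r_j}\Theta(s,\gamma(s))\,ds,
$$

which tends to $0$ at the Lebesgue points of $w_v$. So every $v$ is admissible.

Theorem 4.1.3 now applies. Its inequality holds almost everywhere, simultaneously for all $v$ in a countable dense subset of $U$. By continuity in $v$, this gives (1.3). □

We also record the consequence for flows announced in §1. A *regular Lagrangian flow* of a vector field $b$ is a measurable map $X(t,x)$ with two properties. For almost every $x$, the curve $X(\cdot,x)$ is an integral curve of $b$ starting at $x$. The images of Lebesgue measure under the maps $X(t,\cdot)$ have uniformly bounded densities.

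Suppose that $b$ is bounded, $b\in L^1(0,T;W^{1,1}_{loc})$, and $\operatorname{div}b\in L^1(0,T;L^\infty)$. Then such a flow exists, and it is unique up to a null set of initial points (cf. [1, 7]).

**Corollary 4.4.1** *Under these assumptions on $b$, almost all of $\mathbb R^n$ is covered by countably many measurable sets on each of which $X(T,\cdot)$ is Lipschitz. In particular, $X(T,\cdot)$ is approximately differentiable almost everywhere.*

*Proof.* After a choice of representatives, $b$ satisfies (S) with $U$ a single point. For almost every $x$, the curve $X(\cdot,x)$ lies outside $\mathcal N$, and so has a linearization.

For such an $x$, Lemma 4.2.1 with $k=0$ gives subsets of $B(x,\rho r_j)$, of relative measure tending to $1$, that carry bi-Lipschitz families of integral curves. Substituting one of these families for $X$ on its set of initial points gives another regular Lagrangian flow. By uniqueness, the family agrees with $X$ almost everywhere on that set.

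Among the countable unions of measurable sets on which $X(T,\cdot)$ is Lipschitz, choose one of maximal Gaussian measure. It contains all the subsets just constructed, up to null sets. So almost no point is a density point of its complement, and the complement is null. The last assertion follows from Lipschitz extension and Rademacher's theorem. □

### 4.5 The Exceptional Sets

**Example 4.5.1** The family $\mathcal N$ cannot be omitted from Theorem 1.1. Let

$$
\dot x_1=u\in[-1,1],\qquad\dot x_2=|x_1|,\qquad T=2,
$$

and minimize $x_2(T)$ subject to $x(0)=c$. Whenever $|c_1|<1$, the optimal trajectory stays on the line $x_1=0$ during $[1,2]$, with $u=0$.

Choose the representative of the weak derivative of $|x_1|$ that equals $1$ on this line. Condition (1.2) gives $p(T)=(0,-\lambda_0)$ and $\nu=p(0)$, so (1.1) forces $\lambda_0>0$. On $[1,2]$, the adjoint equation then gives $\dot p_1=\lambda_0$, whereas the maximum condition requires $p_1=0$. Thus (1.3) fails for an open set of levels $c$. □

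**Example 4.5.2** The set $\mathcal Z$ cannot be omitted from Theorem 4.1.3, even for a continuous system with a single-valued linearization. In $\mathbb R^3$, let $\varrho=(x_2^2+x_3^2)^{1/2}$ and $\psi(\varrho)=\varrho\log(e+1/\varrho)$, with $\psi(0)=0$. Consider

$$
\dot x_1=u\in[-1,1],\qquad\dot x_2=b(x):=\max\big(-\psi(\varrho),\min(\psi(\varrho),x_1)\big),\qquad\dot x_3=0,
$$

and minimize $x_2(T)$ subject to $x(0)=0$. Along every trajectory we have $|\dot\varrho|\le\psi(\varrho)$, and $\int_0^1d\varrho/\psi(\varrho)=\infty$. So $\varrho\equiv0$, and the pair $\gamma\equiv0$, $u\equiv0$ is optimal.

Within $B(0,r)$, for small $r$, the function $b$ differs from $x_1$ only where $\varrho\le r/\log(1/r)$. On that set,

$$
\frac{|b-x_1|}r+|D(b-x_1)|\le\mathrm{const}\cdot\log(1/\varrho).
$$

The average of the left side over $B(0,r)$ is therefore $O(1/\log(1/r))$. It follows that, for any choice of scales, the linear map $y\mapsto(0,y_1,0)$ is a linearization and every control value is admissible.

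As in the previous example, nontriviality forces $\lambda_0>0$. The adjoint equation gives $p_1(t)=\lambda_0(t-T)$, so the inequality of Theorem 4.1.3 fails for $v=-1$. Hence the level $c=0$ must belong to $\mathcal Z$. □
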